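# A Sharp Convergence Threshold for Discrete Parameter Update Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training directly on integer weights saves memory, and is known to converge up to an error floor when the gradient is Lipschitz. We determine how far this hypothesis can be relaxed within the class $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$. For $d$ integer weights there is a sharp threshold at $L_1\sqrt d=\pi$. Below it, a multinomial update with a small integer carry reaches gradient norm of order $L_0\sqrt d/(\pi-L_1\sqrt d)$, and no scheme improves on this order in subexponential time. Above it, every scheme that evaluates the objective only at integer weights needs exponentially many evaluations to lower the loss at all in the worst case, even with unlimited real-valued memory. On the same objectives, gradient descent followed by a single rounding reduces the gradient by any fixed factor in a number of steps independent of $d$.

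## 1 Introduction

The cost of training large models has made low-precision weights a standard tool. Convergence guarantees in this setting typically consist of a decaying term and an error floor caused by the grid [2, 3, 4]. Wilson, Zanasi and Constantinides [1] prove such a guarantee for a general class of integer-valued updates, and illustrate it with a zero-inflated multinomial (ZIM) update. For several related methods, quadratic examples show that the floor has the right order [5, 6].

The guarantees in [1, 5, 6] assume a global bound on curvature. Neural networks are often better described by $(L_0,L_1)$-smoothness, in which curvature may grow with the gradient [7]. Over the reals this causes little difficulty, because normalised gradient methods converge for every $L_1$ [7, 8]. The ZIM update is itself normalised, so one might expect the theory of [1] to extend in the same way.

We show that it extends up to $L_1\sqrt d=\pi$ and no further. The constant has a geometric explanation. When $L_0=0$, the gradient turns by at most $L_1$ radians per unit distance, and every point is within $\sqrt d/2$ of an integer point. Below the threshold, the gradient at a rounded point therefore makes an acute angle with the true gradient. Our main construction shows that a full right angle can be realised by an objective that is smooth on all of $\mathbb R^d$, bounded below, and reveals nothing about its descent direction at the integer points a scheme visits.

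We know of no earlier threshold of this kind. The closest lower bound is that of Kim and Park [9], who show that gradient descent with stochastic rounding can take exponential time to hit a grid minimiser of a quadratic. Their result concerns one algorithm and an error of the order of the usual floor, whereas ours covers all algorithms and arbitrarily large errors. Oikonomou and Loizou [10] bound the relative error of a displaced gradient under generalised smoothness, in the context of sharpness-aware minimisation. Our sharp constant comes from controlling the angle instead.

We borrow several techniques. The carry is a fixed-point form of latent weights [11], and few-bit residuals also appear in [12]. Hiding a direction from an algorithm goes back to [13], and we follow [14] in combining a random direction with a radial compression of space.

Section 2 defines the model and establishes the threshold. Section 3 gives a multinomial update that attains it, and Section 4 evaluates how many carry bits this takes.

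## 2 Discrete Schemes and their Convergence Threshold

The updates of [1] have the form $w_{k+1}\leftarrow w_k-\bar g(w_k,\xi_k)$ with $\bar g$ integer-valued. For our lower bounds we also allow arbitrary memory. Unmarked norms are Euclidean or operator norms.

**Definition 1 (Discrete scheme).** A discrete scheme produces iterates $w_1=0,w_2,\ldots\in\mathbb Z^d$. Each $w_{k+1}$ is a measurable function of a random seed and of the values of $F$ and its derivatives at $w_1,\ldots,w_k$.

Every point at which $F$ is evaluated counts as an iterate. The definition includes stochastic rounding, momentum, and straight-through training with real latent weights. On a grid of spacing $\delta$, our results apply after replacing $(L_0,L_1)$ by $(\delta^2L_0,\delta L_1)$.

**Assumption 2 (Generalised smoothness).** The objective $F:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, has finite infimum $F_{\inf}$, and satisfies
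$$\|\nabla^2F(x)\|\le L_0+L_1\|\nabla F(x)\|\qquad\text{for all }x\in\mathbb R^d.$$

We call such an $F$ admissible, and write $\lambda:=L_1\sqrt d$. By [8, Lemmas 2.5 and 2.6], admissible objectives satisfy
$$F(x-u)\le F(x)-\nabla F(x)^Tu+\tfrac12e^{L_1\|u\|}\bigl(L_0+L_1\|\nabla F(x)\|\bigr)\|u\|^2.\tag{2.1}$$

Our hard objectives look like a rotationally symmetric bowl, except inside a ball of radius slightly above $\pi/2$ and a double cone around a hidden direction $v$.

**Proposition 3 (Hard objectives).** There are absolute constants $\eta_0,C_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\rho:=\frac\pi2(1+\frac\eta8)$. There exist $\kappa\in(0,1)$ and a smooth function $\varphi$ with $\varphi'\ge\frac1{20}$ on $[\rho,\infty)$, both depending only on $\eta$, such that for every $d\ge2$ and unit vector $v\in\mathbb R^d$ some positive $H_v\in C^\infty(\mathbb R^d)$ satisfies:

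- (i) $\|\nabla^2H_v\|\le(1+C_0\eta)\|\nabla H_v\|$ everywhere.
- (ii) $\|\nabla^2H_v\|\le C_0\eta+(1-\frac\eta4)\|\nabla H_v\|$ everywhere.
- (iii) $H_v=\varphi(\|\cdot\|)$ near every $x$ with $\|x\|\ge\rho$ and $|v^Tx|\le\kappa\|x\|$.

The proof is in Appendix A. It starts from the harmonic function $1-e^t\cos y$, whose gradient turns through a right angle between $y=0$ and $y=\pi/2$ at the fastest permitted rate. We can now give the main result.

**Proposition 4 (Threshold).** There are an absolute constant $c_0>0$ and a constant $\gamma>0$ depending only on $\lambda$ such that the following hold for all $d\ge2$ and $K\ge1$.

**(a)** Let $\lambda<\pi$, and let $N\ge20/(\pi-\lambda)$ be an odd integer. There is a discrete scheme, storing one $N$-valued digit per weight, that satisfies
$$\mathbb E\Bigl[\min_{k\le K}\|\nabla F(w_k)\|\Bigr]\le\frac{30\sqrt d}{\pi-\lambda}\left(14L_0+\frac{N(F(w_1)-F_{\inf})}{K}\right)$$
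for every admissible $F$.

**(b)** Let $\lambda<\pi$. For every discrete scheme there is an admissible $F$ with $F(w_1)-F_{\inf}\le L_0d/\gamma$ such that, with probability at least $1-2Ke^{-\gamma d}$,
$$\min_{k\le K}\|\nabla F(w_k)\|\ge\frac{c_0L_0\sqrt d}{\pi-\lambda}.$$

**(c)** Let $\lambda>\pi$ and $\Delta>0$. For every discrete scheme there is an $F$, admissible with $L_0=0$ and satisfying $F(w_1)-F_{\inf}\le\Delta$, such that with probability at least $1-2Ke^{-\gamma d}$,
$$\min_{k\le K}F(w_k)=F(w_1)\qquad\text{and}\qquad\min_{k\le K}\|\nabla F(w_k)\|\ge\frac{\gamma\Delta}{\sqrt d}.$$

*Proof.* Part (a) is proved in Section 3. For the other parts, take $\eta$ and a scale $A>0$ to be chosen below, and set
$$o:=(\tfrac12,\ldots,\tfrac12),\qquad\tau:=\frac{2\rho}{\sqrt d},\qquad F_v(w):=A\,H_v(\tau(w-o)).$$
Every integer point satisfies $\tau\|w-o\|\ge\rho$, with equality at $w_1$.

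Run the scheme with answers taken from $A\varphi(\tau\|w-o\|)$. The resulting iterates $w_k^0$ depend only on the seed. For $v$ uniform on the unit sphere and a fixed $x$, the spherical cap bound [15, Lemma 2.2] gives
$$\Pr\bigl(|v^Tx|>\kappa\|x\|\bigr)\le2e^{-\kappa^2d/2}.$$
A union bound and averaging therefore give a fixed $v$ for which, with probability at least $1-2Ke^{-\kappa^2d/2}$ over the seed,
$$|v^T(w_k^0-o)|\le\kappa\|w_k^0-o\|\qquad\text{for all }k\le K.$$
On this event, (iii) and induction on $k$ show that the run on $F_v$ has the same iterates and answers. Since $\varphi'\ge\frac1{20}$,
$$F_v(w_k)\ge F_v(w_1)=A\varphi(\rho),\qquad\|\nabla F_v(w_k)\|\ge\frac{A\tau}{20}.\tag{2.2}$$
As $F_v$ is positive, its initial gap is at most $A\varphi(\rho)$.

For (c), choose $\eta$ so small that $2\rho(1+C_0\eta)\le\lambda$. By (i), $F_v$ is admissible with $L_0=0$. Taking $A=\Delta/\varphi(\rho)$ in (2.2) gives the claim.

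For (b), we may assume $L_0>0$. Put $\eta=8(\pi-\lambda)/\pi$, and suppose first that $\eta\le\eta_0$. Take $A=L_0/(C_0\eta\tau^2)$. Then
$$(1-\tfrac\eta4)\tau\sqrt d=\pi(1-\tfrac\eta4)(1+\tfrac\eta8)\le\pi(1-\tfrac\eta8)=\lambda,$$
so $F_v$ is admissible by (ii). The gradient bound in (2.2) equals $L_0\sqrt d/(40C_0\rho\eta)$, and the gap is at most a $\lambda$-dependent multiple of $L_0d$.

If $\eta>\eta_0$, then $\pi-\lambda$ exceeds an absolute constant. In that case take $F(w)=\frac{L_0}2\|w-o\|^2$, whose gradient has norm at least $L_0\sqrt d/2$ at every integer point. ∎

To interpret this, fix $\lambda$ and consider any guarantee of the form
$$\mathbb E\Bigl[\min_{k\le K}\|\nabla F(w_k)\|\Bigr]\le B_d+A_d\frac{F(w_1)-F_{\inf}}K.$$
Take $K=\lfloor e^{\gamma d}/4\rfloor$. If $\lambda>\pi$, letting $\Delta\to\infty$ in (c) forces $A_d\ge e^{\Omega(d)}$, however large the floor $B_d$ is. If $\lambda<\pi$, parts (a) and (b) show that the best floor with subexponential $A_d$ is, for large $d$,
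$$B_d=\Theta\left(\frac{L_0\sqrt d}{\pi-L_1\sqrt d}\right),$$
with absolute implied constants.

Real-valued training has no such threshold. When $L_0=0$, inequality (2.1) shows that a gradient step of length $1/(2L_1)$ lowers $F$ by at least $\|\nabla F\|/(4L_1)$. By Grönwall's inequality, rounding multiplies the gradient norm by at most $e^{\lambda/2}$. Rounding the best of $K$ iterates thus gives an integer point with gradient norm at most
$$\frac{4\lambda e^{\lambda/2}}K\cdot\frac\Delta{\sqrt d}.$$
This beats the bound in (c) after a number of steps depending only on $\lambda$.

## 3 Example: Multinomial with Carry

We now attain the threshold by applying the ZIM update to one additional low-order digit of each weight. Gradients are still evaluated only at integer points, and all stored quantities are integers.

**Definition 5 (ZIM update with carry).** Fix integers $n,N\ge1$ and constants $0<r\le1$, $c\ge0$. Given $g=\nabla F(w_k)$, draw the ZIM update of [1]:
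$$q_i=\frac{|g_i|+c}{\|g\|_1+cd},\qquad(X_0,\ldots,X_d)\sim\mathsf{Multinomial}\bigl(n,(1-r,rq)\bigr),\qquad\bar g_i=X_i\operatorname{sign}(g_i).$$
If $g=0$, set $\bar g=0$. Define $w_{k+1}\in\mathbb Z^d$ and the carry $\ell_{k+1}\in\{0,\ldots,N-1\}^d$ by
$$Nw_{k+1}+\ell_{k+1}=Nw_k+\ell_k-\bar g,$$
starting with every entry of $\ell_1$ equal to $\lfloor(N-1)/2\rfloor$.

The case $N=1$ is the original update. For the analysis, let
$$x_k:=w_k+\frac1N\Bigl(\ell_k-\frac{N-1}2\mathbf 1\Bigr).$$
Then $x_{k+1}=x_k-\bar g/N$ and $\|x_k-w_k\|\le\frac{\sqrt d}2(1-\frac1N)$. For odd $N$ we have $x_1=w_1$.

**Proposition 6.** Let $F$ be admissible with $\lambda<\pi$, and put
$$a:=\frac\lambda2\Bigl(1-\frac1N\Bigr),\qquad\beta:=e^{L_1n/N}\,\frac{\sqrt d+(n-1)r}{2N},\qquad B:=(10c+3L_0)\sqrt d+\beta L_0.$$
If $\mu:=\cos a-L_1\beta$ is positive, then
$$\mathbb E\Bigl[\min_{k\le K}\|\nabla F(w_k)\|\Bigr]\le\frac5\mu\left(B+\frac{N\sqrt d\,(F(x_1)-F_{\inf})}{nrK}\right).$$

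*Proof.* Condition on the history up to step $k$, and suppose $g=\nabla F(w_k)\ne0$. Proposition 11 (Appendix B) gives $\nabla F(x_k)=h+z$, where
$$\angle(h,g)\le a,\qquad\tfrac15\|g\|\le\|h\|\le5\|g\|,\qquad\|z\|\le\tfrac32L_0\sqrt d.$$
Define
$$p:=\frac{g+c\operatorname{sign}(g)}{\|g\|+c\sqrt d},\qquad\nu:=\frac{\|g\|+c\sqrt d}{\|g\|_1+cd}.$$
Then $\|p\|\le1$, and
$$h^Tp\ge\|h\|\,\frac{\|g\|\cos a-c\sqrt d}{\|g\|+c\sqrt d}\ge\|h\|\cos a-10c\sqrt d.$$
We substitute the moments from Proposition 12 (Appendix B) into (2.1):
$$
\begin{aligned}
F(x_k)-\mathbb E_k[F(x_{k+1})]
&\ge\frac{nr\nu}N\Bigl((h+z)^Tp-\beta\bigl(L_0+L_1\|h+z\|\bigr)\Bigr)&&(\|\bar g\|\le n)\\
&\ge\frac{nr\nu}N\Bigl(\mu\|h\|-10c\sqrt d-2\|z\|-\beta L_0\Bigr)&&(L_1\beta\le1)\\
&\ge\frac{nr\nu}N\,Y_k,
\end{aligned}
$$
where $Y_k:=\frac\mu5\|\nabla F(w_k)\|-B$.

Let $T$ be the first index with $Y_T\le0$, or infinity if there is none. For $k<T$ the gradient is nonzero and $Y_k>0$, so we may replace $\nu$ by its lower bound $d^{-1/2}$. Summing up to the stopping time gives
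$$\mathbb E\Bigl[\sum_{k\le K,\;k<T}Y_k\Bigr]\le\frac{N\sqrt d}{nr}\bigl(F(x_1)-F_{\inf}\bigr).$$
The sum is at least $K\min_{k\le K}Y_k$. Indeed, it has $K$ terms if $T>K$, and otherwise it is nonnegative while the minimum is nonpositive. Rearranging proves the claim. ∎

We obtain Proposition 4(a) by taking $n=r=1$, any $c\le L_0$, and odd $N\ge20/(\pi-\lambda)$. Then $N\ge7$ and $L_1<\pi$, so $\beta\le0.8\sqrt d/N$ and $B\le14L_0\sqrt d$. Moreover,
$$\mu\ge\cos\frac\lambda2-\frac{0.8\pi}N\ge\frac{\pi-\lambda}\pi-\frac{0.8\pi(\pi-\lambda)}{20}\ge\frac{\pi-\lambda}6,$$
which gives the stated bound.

For this update the lower bounds hold for all time, provided $n\le\kappa\sqrt d/2$. Take $v=(1,0,\ldots,0)$ in the proof of Proposition 4. Wherever (iii) applies, the gradient is a positive multiple of $w-o$, so the first weight moves by at most $n$ in the direction of $\frac12$. By induction it stays within $n$ of $\frac12$, and (iii) applies at every iterate. Hence (2.2) holds for every $k$ almost surely.

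Finally, we compare with the squared-gradient floor $L(\sqrt dL+cd)$ stated for ZIM in [1]. Its derivation uses $\|\nabla F\|_1\le\sqrt dL$, which is an additional hypothesis and does not follow from Lipschitz continuity of $\nabla F$. Without it, the quadratic in our proof of part (b) forces a squared gradient norm of at least $L^2d/4$. Proposition 6 needs no bound on the gradient.

## 4 Numerical Evaluation

We close by evaluating the condition $\mu>0$ for short carries. Fix $N$ and $\lambda$, and let $d\to\infty$ with $n=o(\sqrt d)$. The condition eventually holds whenever $\lambda<\lambda_N$, where $\lambda_N$ is the root in $(0,\pi)$ of
$$\cos\Bigl(\frac\lambda2\Bigl(1-\frac1N\Bigr)\Bigr)=\frac\lambda{2N}.$$

| Carry bits per weight | 0 | 1 | 2 | 3 | Limit for all schemes |
|---|---|---|---|---|---|
| Convergence for $L_1\sqrt d$ below | 2 | 2.956 | 3.120 | 3.139 | $\pi$ |

Two extra bits therefore cover more than 99% of the range available to schemes with unlimited memory.

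The values $\lambda_N$ are sufficient conditions, and we have not shown that a carry is necessary for $2\le\lambda<\pi$. At $\lambda=\pi$, part (b) rules out a floor of order $L_0\sqrt d$ in subexponential time, but leaves larger floors open. The lower bounds concern worst-case objectives, and we have not optimised $c_0$ or $\gamma$. Whether the same obstruction occurs in trained networks is a question for future work.

## A Lemmas for Section 2

We construct a function on the plane and then rotate it about an axis. Write $z=(t,y)$ and $s=\|z\|$, and let
$$V(s_0,\kappa):=\{z:s\ge s_0,\ |t|\le\kappa s\},\qquad\mathcal Rf:=\frac{\|\nabla^2f\|}{\|\nabla f\|}.$$
Call $f:\mathbb R^2\to\mathbb R$ *$\Lambda$-regular* if it is even in $y$, its gradient is locally Lipschitz and nowhere zero, and $\mathcal Rf\le\Lambda$ almost everywhere. The derivatives of $\log\|\nabla f\|$ and $\nabla f/\|\nabla f\|$ have norm at most $\mathcal Rf$, so both maps are then $\Lambda$-Lipschitz. All constants in $O(\cdot)$ are absolute.

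The first proposition is the source of the sharp constant. Put
$$\Omega:=\{|y|<\pi,\ e^t(1+\cos y)>1\},\qquad D_0(z):=s-\pi/2.$$

**Proposition 7 (Extremal profile).** There is a $1$-regular $f_1$ with $f_1(0)=0$ and $\|\nabla f_1(0)\|=1$. Outside $\overline\Omega$ it equals $e^D$, where $D$ is smooth and
$$\|\nabla D\|=1,\qquad\|\nabla D\nabla D^T+\nabla^2D\|=1,\qquad|y|\,\|\nabla^2D\|\le\pi.$$
On the ray $\{t=0,\ y>\pi/2\}$ we have $D=D_0$ and $\nabla D=\nabla D_0$.

*Proof.* Let $\mathbf n(\theta)=(-\cos\theta,\sin\theta)$ and $b(\theta)=-\log(1+\cos\theta)$. On $\Omega$, set $f_1=1-e^t\cos y$. There
$$\nabla f_1=e^t\mathbf n(y),\qquad\nabla^2f_1=e^t\begin{pmatrix}-\cos y&\sin y\\\sin y&\cos y\end{pmatrix},$$
so $\mathcal Rf_1=1$. The origin lies in $\Omega$, which gives the stated values there.

We extend $f_1$ along straight rays that leave $\partial\Omega$ in the direction of the gradient:
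$$P(\theta,u):=(b(\theta),\theta)+u\,\mathbf n(\theta),\qquad|\theta|<\pi,\quad u\ge0.$$
These rays partition $\mathbb R^2\setminus\Omega$. The ray $\theta=0$ covers the part with $y=0$. A height $y>0$ is met by exactly the rays with $0<\theta<\pi$ and $\theta\le y$, at
$$u=\frac{y-\theta}{\sin\theta},\qquad t=b(\theta)-(y-\theta)\cot\theta.$$
At fixed $y$ we have $dt/d\theta=(1+u)/\sin\theta>0$. So $t$ increases from $-\infty$ to $b(y)$ if $y<\pi$, and to $+\infty$ if $y\ge\pi$. Negative heights are symmetric.

Since $b'=\tan(\theta/2)$,
$$\partial_uP=\mathbf n,\qquad\partial_\theta P=b'\mathbf n+(1+u)\mathbf n'.$$
The vectors $\mathbf n,\mathbf n'$ are orthonormal, so $P$ is a local diffeomorphism, including at $u=0$. Define $D(P(\theta,u)):=u+b(\theta)$ and $f_1:=e^D$ outside $\Omega$. The last display gives
$$\nabla D=\mathbf n,\qquad\nabla\theta=\frac{\mathbf n'}{1+u},\qquad\nabla^2D=\frac{\mathbf n'\mathbf n'^T}{1+u}.$$
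The three claims about the derivatives of $D$ follow, using $|y|\le\pi(1+u)$ for the last. In particular $\mathcal Rf_1=1$ outside $\overline\Omega$.

At $u=0$, both definitions of $f_1$ have value $e^{b(\theta)}$ and gradient $e^{b(\theta)}\mathbf n(\theta)$. Each is smooth up to $\partial\Omega$, so the combined gradient is locally Lipschitz. Finally, $P(\pi/2,u)=(0,\pi/2+u)$, and at this point $D=u$ and $\nabla D=(0,1)$. ∎

First-order agreement along one ray does not yet hide $v$ from an exact oracle. We next make the function exactly radial on a narrow cone.

**Proposition 8 (Exact symmetry).** For all sufficiently small $\varepsilon>0$, there are $\kappa\in(0,1)$ and a $(1+O(\varepsilon))$-regular $f_2$ such that $f_2=f_1$ near the origin, $\|\nabla f_2\|\le2e^s$ everywhere, and $f_2=e^{s-\pi/2}$ on $V(\pi/2+\varepsilon,\kappa)$.

*Proof.* We modify $f_1$ on
$$W:=\{y\ge\pi/2+\varepsilon/4,\ |t|\le\varepsilon y/13\}$$
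and symmetrically on its reflection. A point of $\overline\Omega$ with $y\ge\pi/2+\varepsilon/4$ has $y<\pi$ and $t\ge b(y)\ge\varepsilon/4$. Hence $W$ misses $\overline\Omega$.

On $W$, the difference $J:=D_0-D$ has $\|\nabla^2J\|\le5/y$ and vanishes to first order at $t=0$. Integrating in $t$ gives
$$\|\nabla J\|\le5|t|/y,\qquad|J|\le5t^2/(2y).\tag{A.1}$$

We use two smooth cutoffs with values in $[0,1]$. Let $\chi(y)$ vanish for $y\le\pi/2+\varepsilon/3$ and equal $1$ for $y\ge\pi/2+\varepsilon/2$. Its derivatives have bounded support, so we can choose $\kappa_1\in(0,\varepsilon/13)$ with $|t\chi'|+t^2|\chi''|\le\varepsilon$ whenever $|t|\le\kappa_1y$.

Next let $\psi_0$ be a smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, and put
$$\psi(\alpha):=\psi_0\bigl(M^{-1}\log(\kappa_1/|\alpha|)\bigr),\qquad\psi(0):=1.$$
This equals $1$ near zero and vanishes for $|\alpha|\ge\kappa_1$. For large $M$ it satisfies $|\alpha\psi'|+\alpha^2|\psi''|\le\varepsilon$.

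On $W$, the first and second derivatives of $t/y$ are $O(1/y)$ and $O(1/y^2)$. Thus $\omega:=\chi(y)\psi(t/y)$ satisfies
$$|t|\,\|\nabla\omega\|+t^2\|\nabla^2\omega\|=O(\varepsilon).\tag{A.2}$$

Set $\tilde D:=D+\omega J$ and $f_2:=e^{\tilde D}$. By (A.1) and (A.2), the gradients of $\tilde D$, $D$ and $D_0$ differ by $O(\varepsilon)$, and
$$\nabla^2\tilde D=(1-\omega)\nabla^2D+\omega\nabla^2D_0+O(\varepsilon).$$
It follows that
$$\frac{\nabla^2f_2}{f_2}=(1-\omega)\bigl(\nabla D\nabla D^T+\nabla^2D\bigr)+\omega\bigl(\nabla D_0\nabla D_0^T+\nabla^2D_0\bigr)+O(\varepsilon).$$
Both bracketed matrices have norm $1$, the second having eigenvalues $1$ and $1/s$. Also $\|\nabla f_2\|/f_2=1+O(\varepsilon)$, so $\mathcal Rf_2\le1+O(\varepsilon)$.

Regularity of $f_1$ gives $\|\nabla f_1\|\le e^s$, and hence $D\le s$. Therefore $\tilde D\le s$, which proves the gradient bound. Finally, $\omega=1$ on the upper half of $V(\pi/2+\varepsilon,\kappa)$ once $\kappa$ is small enough. ∎

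The function $f_2$ is unbounded below. We repair this with a radial change of variables, which preserves the symmetry just obtained.

**Proposition 9 (Radial substitution).** Let $f$ be $\Lambda$-regular. Let $m$ be smooth and concave on $[0,\infty)$, with $m(0)=0$ and $m'>0$, and set $\Psi(z)=m(s)z/s$ with $\Psi(0)=0$. Then $f\circ\Psi$ is even in $y$ and has a locally Lipschitz gradient, with
$$m'\,\|\nabla f(\Psi(z))\|\le\|\nabla(f\circ\Psi)(z)\|\le\frac ms\,\|\nabla f(\Psi(z))\|.$$
Almost everywhere,
$$\mathcal R(f\circ\Psi)\le\frac{\Lambda(m/s)^2+|m''|+2|(m/s)'|}{m'}.$$

*Proof.* Let $\mathbf a=z/s$, and let $\mathbf b$ be a perpendicular unit vector. The derivative of $\Psi$ has these eigenvectors, with eigenvalues $m'$ and $m/s$. Concavity gives $m'\le m/s$, which proves the gradient bounds. The second derivatives are
$$\Psi''[\mathbf a,\mathbf a]=m''\mathbf a,\qquad\Psi''[\mathbf a,\mathbf b]=(m/s)'\,\mathbf b,\qquad\Psi''[\mathbf b,\mathbf b]=(m/s)'\,\mathbf a.$$
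These are bounded near the origin. So $\Psi$ has a locally Lipschitz derivative and is locally bi-Lipschitz, and the second-order chain rule holds almost everywhere. It gives
$$\|\nabla^2(f\circ\Psi)(z)\|\le\bigl(\Lambda(m/s)^2+|m''|+2|(m/s)'|\bigr)\|\nabla f(\Psi(z))\|.$$
Dividing by the lower bound on the gradient completes the proof. ∎

**Proposition 10 (Positivity).** For all sufficiently small $\varepsilon>0$, there is a positive $(1+O(\varepsilon))$-regular $f_4$ with $\|\nabla f_4(0)\|=1+\varepsilon/2$. On $V(\pi/2+4\varepsilon,\kappa)$ it depends only on $s$, with radial derivative at least $1/16$.

*Proof.* Apply Proposition 9 to $f_2$ with
$$m(s)=\frac s{1+\varepsilon s}+\frac12\log(1+\varepsilon s),$$
and call the result $f_3$. Write $j=1/(1+\varepsilon s)$. Differentiation and the inequality $\log(1+x)\le x/\sqrt{1+x}$ give
$$m'=j^2+\frac{\varepsilon j}2,\qquad|m''|\le2\varepsilon m',\qquad\frac ms\le j+\frac\varepsilon2\sqrt j.$$
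By Cauchy–Schwarz, $(m/s)^2\le(1+\varepsilon/2)m'$. Since $1-j=\varepsilon sj$, we also have
$$|(m/s)'|=\frac{m/s-m'}s\le\frac{(j+\varepsilon/2)(1-j)}s=\varepsilon m'.$$
Thus $f_3$ is $(1+O(\varepsilon))$-regular. Its gradient is bounded, because $e^m=e^{(1-j)/\varepsilon}j^{-1/2}$ gives
$$\|\nabla f_3\|\le2e^m\,\frac ms\le3e^{1/\varepsilon}.$$

Put $\sigma=\varepsilon e^{-1/\varepsilon}$ and $f_4=\sigma^{-1}e^{\sigma f_3}$. This is positive, and
$$\mathcal Rf_4\le\mathcal Rf_3+\sigma\|\nabla f_3\|\le1+O(\varepsilon).$$
As $f_3(0)=0$, its gradient at the origin has norm $m'(0)=1+\varepsilon/2$.

For small $\varepsilon$ we have $m(\pi/2+4\varepsilon)\ge\pi/2+\varepsilon$. On $V(\pi/2+4\varepsilon,\kappa)$ it follows that $f_3=e^{m-\pi/2}\ge1$, and the radial derivative of $f_4$ is $e^{\sigma f_3}f_3m'$. If $j\ge1/4$, this is at least $j^2\ge1/16$. If $j<1/4$, it is at least
$$\sigma f_3^2m'\ge\varepsilon e^{-1/\varepsilon}\cdot\frac{e^{3/(2\varepsilon)-\pi}}j\cdot\frac{\varepsilon j}2=\frac{\varepsilon^2}2e^{1/(2\varepsilon)-\pi},$$
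which exceeds $1$ for small $\varepsilon$. ∎

*Proof of Proposition 3.* Take $\varepsilon=\eta^2$, with $\eta$ sufficiently small.

**Contraction at large radius.** Fix a smooth convex $\zeta$ that vanishes on $[0,2]$ and equals $s-3$ on $[4,\infty)$. Apply Proposition 9 to $f_4$ with $m(s)=s-\eta\zeta(s)$, obtaining $f_5$. Here $1-\eta\le m'\le m/s\le1$, while $m''$ and $(m/s)'$ are $O(\eta)$. So $f_5$ is $(1+O(\eta))$-regular. For $s\ge12$ we get the stronger bound
$$\mathcal Rf_5\le\frac{(1+O(\eta^2))(1-3\eta/4)^2+\eta/24}{1-\eta}\le1-\frac\eta3.$$
The function $f_5$ is still positive. On $V(\pi/2+4\varepsilon,\kappa)$ it is still radial, with radial derivative at least $(1-\eta)/16$.

**Smoothing.** Let $f$ be the convolution of $f_5$ with a smooth radial probability density supported in a disc of radius $\min(\varepsilon,\kappa/4)$. On such a disc about $z$, regularity shows that $\nabla f_5$ differs from $\nabla f_5(z)$ by $O(\varepsilon)\|\nabla f_5(z)\|$. Therefore $\mathcal Rf(z)$ is at most $1+O(\varepsilon)$ times the essential supremum of $\mathcal Rf_5$ on that disc. This gives
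$$\mathcal Rf\le1+O(\eta)\ \text{ everywhere},\qquad\mathcal Rf\le1-\eta/4\ \text{ for }s\ge13.\tag{A.3}$$
Also $f$ is smooth, positive and even in $y$, with $\|\nabla f(0)\|\le2$.

The discs centred in $V(\pi/2+5\varepsilon,\kappa/2)$ lie inside $V(\pi/2+4\varepsilon,\kappa)$. On the smaller set we therefore have $f=\varphi(s)$ for a smooth $\varphi$, and
$$\varphi'\ge(1-O(\varepsilon))\frac{1-\eta}{16}\ge\frac1{20}.$$

**Rotation.** Define
$$H_v(x):=f(t,y),\qquad t=v^Tx,\quad y=\|x-tv\|.$$
A smooth function of $(t,y)$ that is even in $y$ is a smooth function of $(t,y^2)$ [16], so $H_v$ is smooth. Since $\rho>\pi/2+5\varepsilon$, property (iii) holds after replacing $\kappa$ by $\kappa/3$.

We have $\|\nabla H_v\|=\|\nabla f\|$. For $y>0$, the Hessian of $H_v$ is the orthogonal direct sum of $\nabla^2f$ and $(\partial_yf/y)I_{d-2}$. To bound the second block, note that $\partial_yf/\|\nabla f\|$ vanishes at $y=0$ and has derivative of norm at most $\mathcal Rf$. Hence
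$$\frac{|\partial_yf|}{y\,\|\nabla f\|}\le\min\Bigl\{\frac1y,\ \max_{0\le y'\le y}\mathcal Rf(t,y')\Bigr\}.\tag{A.4}$$
Together with (A.3), this proves (i) for $y>0$.

If $\|x\|\ge15$, then either $y\ge2$ or $|t|\ge13$. In both cases (A.3) and (A.4) give $\|\nabla^2H_v\|\le(1-\eta/4)\|\nabla H_v\|$. If $\|x\|\le15$, then $\|\nabla H_v\|\le2e^{30}$, because $f$ is $2$-regular and $\|\nabla f(0)\|\le2$. There (ii) follows from (i) after enlarging $C_0$. Both inequalities extend to $y=0$ by continuity. ∎

## B Lemmas for Section 3

**Proposition 11 (Rotation of the gradient).** Let $F$ be admissible, $g=\nabla F(w)\ne0$ and $\|x-w\|\le R$, where $a:=L_1R\le\pi/2$. Then $\nabla F(x)=h+z$ with
$$\angle(h,g)\le a,\qquad\tfrac15\|g\|\le\|h\|\le5\|g\|,\qquad\|z\|\le3L_0R.$$

*Proof.* For $t\in[0,1]$ let $G(t)=\nabla F(w+t(x-w))$, so that $\|G'\|\le L_0R+a\|G\|$. Define
$$M(t):=\frac{a\,G'G^T}{(L_0R+a\|G\|)\,\|G\|},$$
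with $M=0$ where the denominator vanishes. Then $M$ is measurable, $\|M\|\le a$, and $\|G'-MG\|\le L_0R$.

Let $h(t)$ be the absolutely continuous solution of $h'=Mh$ with $h(0)=g$. Both $\log\|h\|$ and the unit vector $h/\|h\|$ move at speed at most $a$. Since $e^{\pi/2}<5$, the vector $h(1)$ has the required norm and angle.

The remainder $z=G-h$ satisfies $z(0)=0$ and $\|z'\|\le a\|z\|+L_0R$. Grönwall's inequality gives
$$\|z(1)\|\le L_0R\int_0^1e^{at}\,dt\le3L_0R.\qquad∎$$

**Proposition 12 (Moments of the update).** Let $g\ne0$, and let $p,\nu$ be as in the proof of Proposition 6. Then $d^{-1/2}\le\nu\le1$, and
$$\mathbb E[\bar g]=nr\nu\,p,\qquad\mathbb E\bigl[\|\bar g\|^2\bigr]\le nr\nu\bigl(\sqrt d+(n-1)r\bigr).$$

*Proof.* The range of $\nu$ follows from $\|g\|\le\|g\|_1\le\sqrt d\|g\|$, and the triangle inequality gives $\|q\|\le\nu$. As in [1], we use that $X_i$ is binomial with parameters $n$ and $rq_i$. Its mean is $nrq_i$, which gives the first moment. For the second,
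$$
\begin{aligned}
\mathbb E\bigl[\|\bar g\|^2\bigr]
&\le nr+n(n-1)r^2\|q\|^2&&(\text{binomial second moments})\\
&\le nr+n(n-1)r^2\nu&&(\|q\|\le\nu\le1)\\
&\le nr\nu\bigl(\sqrt d+(n-1)r\bigr)&&(\nu\sqrt d\ge1).\qquad∎
\end{aligned}
$$
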